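\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\rga}{RGA\xspace}
\newcommand{\mga}{MGA\xspace}
\newcommand{\CL}{\mathsf{C}}
\newcommand{\cd}[1]{\ulcorner #1\urcorner}
\newcommand{\eqv}{\dashv\vdash}
\newcommand{\cneg}{\mathord{\sim}}
\newcommand{\cP}{\mathcal P}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\Dsj}{\mathrm{Dsj}}
\newcommand{\Cnj}{\mathrm{Cnj}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Le}{\mathrm{Le}}
\newcommand{\rec}{\textit{rec}\xspace}
\newcommand{\ct}{\textit{ct}\xspace}

\begin{document}
\title{Computable Quantification and Recursion Induction\\
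Define the Conditional of Heyting Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logics with truth-value gaps are commonly said to lack a conditional,
and the common remedy is to add one.
Ford's reflective grounded arithmetic (\rga) allows unrestricted recursion
and is complete for its own recursively enumerable notion of truth,
but its material conditional discharges only decided hypotheses.
This paper shows that the conditional of Heyting arithmetic can be
\emph{defined} instead of added.
\emph{Markov grounded arithmetic} (\mga) is a first-order system that
interprets \rga and has no conditional connective.
It has two further principles, recursion induction and Church's thesis,
and it is still sound and complete for its own reflective semantics.
For every hypothesis $a$ in a class that includes all arithmetical formulas,
and every formula $b$, it has a formula $a\Rightarrow b$ such that,
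in every context, $\Gamma,a\vdash b$ iff $\Gamma\vdash a\Rightarrow b$.
The class is closed under $\Rightarrow$, so \mga contains Heyting arithmetic,
with disjunction and the quantifiers unchanged.
Conversely, the computably true instances of any dischargeable hypothesis
form a hyperarithmetical set.
With one consistency scheme added, the dischargeable hypotheses without
computational content are characterized exactly.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A familiar objection to Kripke's treatment of the paradoxes~\cite{kripke}
is that it leaves no way to say ``if''.
In strong Kleene logic one may derive $b$ from $a$
and yet be unable to assert $\neg a\lor b$.
The objection is especially pressing for Ford's
\emph{reflective grounded arithmetic}, or \rga~\cite{ford}.
There a universal statement is true when a proof of its schematic instance exists.
Truth is then recursively enumerable (r.e.) and agrees with provability,
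but the gaps reach into ordinary arithmetic.
Ford shows that the material conditional supports conditional proof
exactly at provably decided hypotheses,
and that a variant handles existential hypotheses with a decided matrix.
Even ``if $a$ then $a$'' fails for some $\Pi_1$ sentences $a$.
He notes that \rga does not contain Heyting arithmetic (HA),
and counts the restricted deduction theorem among the costs of the approach
\cite[\S7, \S10]{ford}.

This paper removes that cost for all arithmetical hypotheses,
with conditionals nested to any depth, and introduces no new connective.
It presents \emph{Markov grounded arithmetic}, or \mga,
which adopts as principles two facts about reflective truth.
The first is that a true instance of a recursive predicate
is reached by a well-founded evaluation. This gives \emph{recursion induction}.
The second is that the witnesses for a true statement $\forall x\exists y\,a$
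can be computed. This gives \emph{Church's thesis}.
Both are stated with entailments alone.

The conditional is built in three steps.
Unrestricted recursion defines an operator $\Box\varphi$
that evaluates $\varphi$ with backtracking.
Recursion induction shows that classical reasoning is valid under $\Box$.
Church's thesis then makes every formula equivalent to one of the form
$\exists r\,\Box\varphi(r)$: a piece of data, and a classical claim about it.
For two such formulas the definition is
\[
 \exists r\,\Box\varphi(r)\Rightarrow\exists s\,\Box\psi(s)
 \quad\equiv\quad
 \exists e\,\Box\,\forall r\,\bigl(\neg\varphi(r)\lor\psi(e\cdot r)\bigr).
\]
The difficulty is to carry out these steps in a logic
whose induction hypotheses cannot be conditionals.

The main results are the following.
\begin{itemize}
\item \textbf{Soundness and completeness.}
A sentence is derivable in \mga exactly when it is true in \mga's reflective
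semantics (Theorem~\ref{thm:iff}).
Every well-formed entailment of \rga translates into \mga (Theorem~\ref{thm:rga}).

\item \textbf{A definable conditional.}
There is a class of \emph{propositions} that contains the equations
and is closed under $\land,\lor,\forall,\exists$ and $\Rightarrow$.
For a proposition $a$ and arbitrary $\Gamma$ and $b$, paradoxical ones included,
$\Gamma,a\vdash b$ iff $\Gamma\vdash a\Rightarrow b$
(Theorems~\ref{thm:cond} and~\ref{thm:closure}).

\item \textbf{Constructive and classical arithmetic.}
Replacing $\to$ by $\Rightarrow$, and changing nothing else,
embeds HA in \mga, together with Markov's principle
and the extended Church's thesis (Theorem~\ref{thm:ha}).
Peano arithmetic (PA) holds under $\Box$,
and its $\Pi_2$ theorems hold outright (Corollary~\ref{cor:exact}).

\item \textbf{Limit: boundedness.}
If a hypothesis can be discharged by any formulas at all, however chosen,
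then its computably true instances form a hyperarithmetical set.
With a consistency scheme added, a hypothesis $a$ satisfying $\Box a\vdash a$
can be discharged exactly when it is equivalent to some $\Box\theta$
with $\vdash\Box(\theta\lor\neg\theta)$ (Theorem~\ref{thm:limit}).
\end{itemize}

These are results about \mga and certain extensions of it.
No claim is made that \rga itself defines the conditional.
Unlike those of~\cite{ford}, the proofs have not been machine-checked.

\paragraph{Relation to other papers.}
The reflective semantics is Ford's.
The operator $\Box$ is Novikov's infinitary calculus~\cite{novikov},
and the definition of $\Rightarrow$ is Kleene's realizability clause~\cite{kleene}.
Explaining constructive implication by such means goes back to
Shanin and Markov~\cite{shanin,markov}.
What appears to be new is a finitary calculus without implication
in which the defined formula obeys the full deduction theorem,
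together with the limit on that theorem.

Section~\ref{sec:system} presents \mga,
and Section~\ref{sec:box} develops $\Box$.
Section~\ref{sec:meta} proves the core metatheory,
Section~\ref{sec:power} defines the conditional,
and Section~\ref{sec:limit} finds its limits.
Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open questions.
The appendices contain the three longer rule inductions.

\section{The \mga Formal System}
\label{sec:system}

\subsection{Syntax}

Terms are those of primitive recursive arithmetic (PRA).
A \emph{literal} is $t=u$ or $t\ne u$,
so every primitive recursive relation is expressed by a literal.
Formulas are
\[
 a \;::=\; t=u \mid t\ne u \mid P(\vec v) \mid a\land a \mid a\lor a
 \mid \forall x\,a \mid \exists x\,a ,
\]
where the $\vec v$ are variables or numerals.
Predicates come in pairs $P,\neg P$,
and $\neg a$ is the De Morgan dual of $a$.

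A \emph{definition} is a finite list of clauses
$P_i(\vec x)\equiv\delta_{P_i}(\vec x)$.
The bodies are arbitrary formulas with free variables among $\vec x$,
built from the $P_j$, the $\neg P_j$, and predicates defined earlier.
Put $\delta_{\neg P}=\neg\delta_P$.
The language contains the predicates of every definition,
including the Liar $L\equiv\neg L$.

Pairing $\langle x,y\rangle$ is bijective, with projections $s_0,s_1$.
The relation $\Comp(e,x,w)$ says that $w$ is a computation of program $e$
on input $x$, and $Uw$ is its output. The abbreviations are
\[
 \bot\equiv(0=1),\qquad
 a(t)\equiv\exists y\,(y=t\land a(y)),\qquad
 a(e\cdot x)\equiv\exists w\,(\Comp(e,x,w)\land a(Uw)).
\]
For a literal $D$ only, $D\supset a$ abbreviates $\neg D\lor a$.

Every sentence $n$ other than a literal has \emph{components} $n[k]$ for $k\in\mathbb N$.
For $a\land b$ and $a\lor b$, component $0$ is $a$ and the others are $b$.
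For $\forall x\,a(x)$ and $\exists x\,a(x)$, component $k$ is $a(\bar k)$.
Every component of $P(\vec m)$ is $\delta_P(\vec m)$.
Sentences formed by $\land$ or $\forall$ are \emph{conjunctive}, written $\Cnj(n)$.
Atoms $P(\vec m)$ and sentences formed by $\lor$ or $\exists$
are \emph{disjunctive}, written $\Dsj(n)$.

Sentences are identified with their codes, up to renaming of bound variables,
and all these notions are primitive recursive.
For a formula $a(\vec y)$, the term $\cd a$ in the variables $\vec y$
gives the code of the corresponding numeral instance.
The relation $\Ver(n,w)$ says that $n$ is a literal
and $w$ is a computation showing it true.
For each literal $D$, PRA proves that $\Ver(\cd D,w)$ implies $D$,
and that $D$ implies $\Ver(\cd D,t)$ for a suitable term $t$.

\subsection{Judgments and Proofs}

A judgment $\Gamma\vdash c$ has a finite set of hypotheses and one conclusion.
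Write $a\eqv b$ for entailment in both directions.
The ordinary rules are:
\begin{itemize}
\item hypothesis, weakening, cut, $\bot\vdash a$, and the introduction and
elimination rules for $\land,\lor,\forall,\exists$,
with quantifiers instantiated by variables or numerals;
\item $x=y,a(x)\vdash a(y)$, the axioms $\vdash\exists y\,(y=t)$,
and the entailments between quantifier-free arithmetical formulas that hold in PRA;
\item \emph{folding} and \emph{unfolding}, $P(\vec v)\eqv\delta_P(\vec v)$,
and \emph{explosion}, $P(\vec v),\neg P(\vec v)\vdash\bot$;
\item \emph{number induction}: from $\Gamma\vdash a(0)$ and
$\Gamma,a(x),y=Sx\vdash a(y)$, with $x,y$ fresh, infer $\Gamma\vdash a(v)$.
\end{itemize}
Instantiation by terms is derivable, and substitution is admissible.
Literals are decided, so $D\supset a$ has modus ponens and conditional proof.

Two principles have no counterpart in \rga.
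Let $\cP$ be a finite set of predicates, with $P$ and $\neg P$ counted separately.
For each $P\in\cP$ choose a formula $\psi_P(\vec x)$, the \emph{motive},
which may have further parameters.
Let $a[\psi]$ be the result of replacing each atom $P(\vec v)$ with $P\in\cP$
by $\psi_P(\vec v)$. The principles are
\[
 \frac{\Gamma,\ \delta_P[\psi](\vec x)\vdash\psi_P(\vec x)
       \quad\text{for each }P\in\cP}
      {\Gamma,\ Q(\vec v)\vdash\psi_Q(\vec v)}\ \rec
 \qquad\quad
 \frac{}{\forall x\exists y\,a(x,y)\vdash\exists e\forall x\,a(x,e\cdot x)}\ \ct
\]
where $Q\in\cP$ and the variables $\vec x$ are fresh.
This completes the system.

\subsection{Grounded Truth}

\begin{defi}
The \emph{grounded-true} sentences form the least set that contains
every true literal,
every disjunctive sentence with a grounded-true component,
every $a\land b$ with $a$ and $b$ grounded-true,
and every $\forall x\,a(x)$ whose schematic instance $\vdash a(x)$ is derivable.
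A sentence is \emph{grounded-false} when its negation is grounded-true.
\end{defi}

The last clause is the reflective clause of~\cite{ford}.
Reading $\forall$ instance by instance instead gives Kripke's least fixed point,
called here the \emph{standard model}.
In that model every formula defines a $\Pi^1_1$ set,
no sentence holds together with its negation,
and the set of true sentences is $\Pi^1_1$-complete~\cite{kripke,moschovakis}.

\subsection{Three Defined Predicates}

For a formula $F(m)$, put
\[
 \Step(n;F)\equiv\exists w\,\Ver(n,w)\ \lor\
 (\Dsj(n)\land\exists k\,F(n[k]))\ \lor\ (\Cnj(n)\land\forall k\,F(n[k])).
\]
Let $\Theta$ range over codes of finite sets. The following are ordinary definitions of \mga:
\begin{align*}
 T(n)&\equiv\Step(n;T),\\
 W(\Theta)&\equiv\exists n\,\bigl(n\in\Theta\land\Step(n;\,W(\Theta\cup\{\cdot\}))\bigr),\\
 R(s,n)&\equiv\exists w\,\Ver(n,w)\lor(\Dsj(n)\land R(s_1,n[s_0]))
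        \lor(\Cnj(n)\land\forall k\,R(s\cdot k,n[k])).
\end{align*}
The predicate $T$ evaluates a sentence.
The predicate $W$ evaluates while keeping all earlier sentences,
so that it may return to one and try another component.
The predicate $R$ evaluates with all choices supplied by a program.

Write $W(\Theta,n)$ for $W(\Theta\cup\{n\})$,
allowing formulas and finite sets of formulas in place of their codes. Put
\[
 \Box a\equiv W(\{\cd a\}),\qquad s\Vdash a\equiv R(s,\cd a).
\]
Read $s\Vdash a$ as ``$s$ realizes $a$''.
To realize $\Gamma$ is to realize its conjunction, or $0=0$ if $\Gamma$ is empty.
A sentence is \emph{computably true} if it has a realizer in the standard model.

\subsection{The Classical Companion, and Extensions}

The proofs use an auxiliary theory $\CL$ in classical first-order logic.
It has the same atoms, and also classical negation $\cneg$ and implication $\to$.
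Its axioms are those of PRA, the equivalences $P\leftrightarrow\delta_P$,
and the axiom forms of number induction and \rec.
In these inductions the motives must be formulas of \mga,
which are called \emph{positive}.
Every arithmetical formula is equivalent to a positive one, so $\CL$ contains PA.

The results extend at no extra cost to stronger systems.
Fix an r.e.\ set $X$ of implications $\varphi\to\psi$ between positive formulas,
all true in the standard model.
Add them to $\CL$, and add to \mga the \emph{$X$-axioms}
\[
 W(\Theta,\varphi)\vdash W(\Theta,\psi)
\]
with their substitution instances.
From now on $\CL$, $\vdash$ and grounded truth refer to the extended systems.
In every case $\CL$ is true in the standard model.
\mga itself is the case $X=\emptyset$.
The \emph{consistency scheme} is the set of all implications
$P(\vec x)\land\neg P(\vec x)\to\bot$.
It is assumed only where stated.

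A derivation is \emph{basic} if it uses neither explosion, \ct, nor an $X$-axiom.
An entailment with a basic derivation is provable in $\CL$ as an implication.

\section{Classical Reasoning Without a Conditional}
\label{sec:box}

Nothing in this section uses \ct.

\begin{lem}[transparency]
\label{lem:transp}
For every formula $a$ there are basic derivations of $a\eqv T(\cd a)$.
\end{lem}

\begin{proof}
Let $\mathcal F$ be a finite set that contains $a$, is closed under subformulas,
and contains $P(\vec x)$ and $\delta_P(\vec x)$ for each predicate $P$ occurring in it.
For these $P$ put $\psi_P=T(\cd{P(\vec x)})$.
Induction on $\chi\in\mathcal F$, folding $T$ at each step,
gives $\chi[\psi]\vdash T(\cd\chi)$.
One more folding gives $\delta_P[\psi]\vdash\psi_P$,
so $P\vdash\psi_P$ by \rec.
Hence $a\vdash a[\psi]\vdash T(\cd a)$.

Conversely, apply \rec to $T$ with the motive
$M(n)=\bigwedge_{\chi\in\mathcal F}\forall\vec y\,(n=\cd\chi\supset\chi)$.
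Assume $\Step(n;M)$ and $n=\cd\chi$.
If $\chi$ is a literal, it is verified and so holds.
Otherwise the components of $n$ are instances of members of $\mathcal F$.
Then $M$ supplies the premises of the introduction or folding rule for $\chi$.
\end{proof}

For a primitive recursive relation $\prec$, define
$\Acc_\prec(p)\equiv\forall q\,(q\not\prec p\lor\Acc_\prec(q))$.
If $q\prec p$, call $q$ a \emph{child} of $p$.

The \emph{search tree} tries every component in turn, as in~\cite{shoenfield}.
Fix a primitive recursive list in which every pair occurs infinitely often.
Nodes are triples $(\Theta,i,j)$.
A node has no children if some member of $\Theta$ has a verification $w\le i$.
Otherwise let $(n,k)$ be the $i$th pair.
The children are the nodes $(\Theta',i+1,j')$, one for each $j'$, where
\[
 \Theta'=\begin{cases}
 \Theta\cup\{n[k]\}&\text{if $n\in\Theta$ is disjunctive,}\\
 \Theta\cup\{n[j']\}&\text{if $n\in\Theta$ is conjunctive,}\\
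 \Theta&\text{otherwise.}\end{cases}
\]
Without a subscript, $\Acc$ refers to this tree.

\begin{lem}[search]
\label{lem:search}
There are basic derivations of $n\in\Theta,T(n)\vdash\Acc(\Theta,0,0)$
and of $\Acc(\Theta,0,0)\vdash W(\Theta)$.
Moreover $\CL$ proves $W(\Theta)\to\exists n{\in}\Theta\;T(n)$.
Consequently $a\vdash\Box a$, and $\CL$ proves that
$a$, $\Box a$ and $\Acc(\{\cd a\},0,0)$ are equivalent.
\end{lem}

\begin{proof}
For the first claim, apply \rec to $T$ with the motive
$H(n)=\forall\Theta,i,j\,(n\in\Theta\supset\Acc(\Theta,i,j))$.
Assume $\Step(n;H)$, fix $i$, and choose $i^*\ge i$ as follows.
If $n$ is verified by $w$, take $i^*\ge w$.
If $n$ is disjunctive and $H(n[k])$, let the $i^*$th pair be $(n,k)$.
If $n$ is conjunctive, let it be $(n,0)$.
Each child of a node $(\Theta,i^*,j)$ with $n\in\Theta$
then contains a sentence satisfying $H$, so every such node is accessible.
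Children retain $n$, so number induction on $i^*-i'$
gives the same at every level $i'\le i^*$.

For the second claim, apply \rec to $\Acc$ with the motive $W(\Theta)$.
If a member of $\Theta$ has a verification $w\le i$, fold $W$.
Otherwise $W(\Theta')$ holds for every child.
In the first two cases of the definition of $\Theta'$, fold $W$.
In the third, $\Theta'=\Theta$.

For the third claim, use \rec on $W$ in $\CL$.
In the induction step, suppose no member of $\Theta$ satisfies $T$.
The induction hypothesis then yields $\Step(n;T)$ for some $n\in\Theta$,
a contradiction.
The consequences follow with Lemma~\ref{lem:transp}.
\end{proof}

\begin{thm}[transfer]
\label{thm:transfer}
If $\CL$ proves $\varphi_1\land\dots\land\varphi_m\to\psi$,
where all these formulas are positive,
then $\Box\varphi_1,\dots,\Box\varphi_m\vdash\Box\psi$.
Also $\forall x\,\Box\varphi\vdash\Box\forall x\,\varphi$.
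\end{thm}

Appendix~\ref{app:transfer} gives the proof.
It reads a classical sequent as an operation on evaluations with backtracking.
Since $\varphi\vdash\Box\varphi$, any of the boxes on the left may be dropped,
and ``by transfer'' includes that step.

Boxes on the right can sometimes be dropped too.
Call $a$ \emph{stable} if $\Box a\vdash a$.
This is the sense in which a formula has no computational content.

\begin{lem}[stability]
\label{lem:stable}
All $\Pi_2$ formulas $\forall\vec x\exists w\,D$, with $D$ a literal,
are stable. So are the formulas $\Box\varphi$ and $\Acc_\prec(p)$.
\end{lem}

\begin{proof}
Transfer gives $\Box\Box\varphi\vdash\Box\varphi$ and
$\Box\forall x\,a\vdash\forall x\,\Box a$.
It remains to treat $\exists w\,D$ and $\Acc_\prec$.

For $\exists w\,D$, let $I(\Theta)$ be the literal saying that every member of
$\Theta$ is $\cd{\exists w\,D}$ or one of its components.
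Apply \rec to $W$ with the motive $I(\Theta)\supset\exists w\,D$.
If the chosen member of $\Theta$ is a verified literal, it provides the witness.
Otherwise the step adds a component, $I$ still holds,
and the induction hypothesis applies.

For $A=\Acc_\prec$, let $\sigma=(p_0,\dots,p_l)$ range over sequences
with $p_{i+1}\prec p_i$. Let $\Theta_\sigma$ consist of the sentences
\[
 A(p_i),\quad\delta_A(p_i)\quad(i\le l),\qquad\quad
 p_{i+1}\not\prec p_i\lor A(p_{i+1}),\quad p_{i+1}\not\prec p_i\quad(i<l).
\]
Apply \rec to $W$ with the motive
``$A(p_l)$ for every such $\sigma$ with $\Theta\subseteq\Theta_\sigma$''.
The condition on $\sigma$ is a literal, so this is a formula of \mga.
Consider the chosen member of $\Theta$.
It is not a literal, because the literals in $\Theta_\sigma$ are false.
If it is disjunctive, all its components lie in $\Theta_\sigma$.
If it is $\delta_A(p_i)$ with $i<l$, its component at $p_{i+1}$ lies in $\Theta_\sigma$.
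In both cases the induction hypothesis applies to $\sigma$.
If it is $\delta_A(p_l)$, take any $q\prec p_l$.
The induction hypothesis for component $q$, applied to $\sigma$ extended by $q$,
gives $A(q)$. Folding gives $A(p_l)$.
Finally take $\sigma=(p)$.
\end{proof}

\section{Core Metatheory}
\label{sec:meta}

\subsection{Realizability}

Realizability splits into an arithmetical part and a well-foundedness part.
The \emph{realizer tree} $\sqsubset$ has nodes $(s,n,j)$.
If $n$ is disjunctive, the only child is $(s_1,n[s_0],0)$.
If $n$ is conjunctive, the children are the nodes
$(Uw,n[k],\langle k,w\rangle)$ with $\Comp(s,k,w)$.
Other nodes have no children.
A node is \emph{good} if
\[
 \forall k\exists w\,\bigl(\Ver(n,w)\lor\Dsj(n)\lor(\Cnj(n)\land\Comp(s,k,w))\bigr).
\]
Let $\Loc(s,n)$ be the $\Pi_2$ formula saying that every finite descending sequence
from $(s,n,0)$ ends in a good node.
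Let $T^\infty(n)$ be $\exists s\,\Loc(s,n)$.

\begin{lem}
\label{lem:loc}
\leavevmode
\begin{enumerate}
\item $\CL$ proves that $R(s,n)$ implies $T(n)$, $\Loc(s,n)$ and $\Acc_\sqsubset(s,n,0)$.
In particular it proves $(s\Vdash a)\to a$.
\item $\CL$ proves $T^\infty(n)\to\Step(n;T^\infty)$
and $T(n)\to\cneg T^\infty(\neg n)$.
\item There is a basic derivation of $\Loc(s,n),\Acc_\sqsubset(s,n,0)\vdash T(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
PA proves that $\Loc$ holds at a node iff the node is good and $\Loc$ holds at its children.
Outputs of computations are unique, so $\Loc$ satisfies the defining equivalence of $R$.
Part~1 is now \rec on $R$, with the motives
$T(n)$, $\Loc(s,n)$ and $\forall j\,\Acc_\sqsubset(s,n,j)$.

The same equivalence gives the first claim of part~2.
For the second, use \rec on $T$ with the arithmetical motive $\cneg T^\infty(\neg n)$.
In the step, $T^\infty(\neg n)$ would give $\Step(\neg n;T^\infty)$.
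A literal and its negation are not both verified.
For any other sentence we obtain $T^\infty(\neg(n[k]))$
at a component $n[k]$ where the induction hypothesis denies it.

For part~3, keep $\Loc(s,n)$ in the context and apply \rec to $\Acc_\sqsubset$.
The motive at $q=(s',n',j')$ is
\[
 \forall\sigma\,\bigl(\sigma\text{ descends from $(s,n,0)$ to $q$}\ \supset\ T(n')\bigr).
\]
Given such a $\sigma$, the node $q$ is good.
If $n'$ is disjunctive, its child gives $T$ of a component.
If $n'$ is conjunctive, goodness gives a child for each component.
Otherwise goodness gives a verification of $n'$.
In each case fold $T$.
\end{proof}

\begin{thm}[realizability]
\label{thm:real}
\leavevmode
\begin{enumerate}
\item If $\Gamma\vdash c$, with free variables among $\vec y$, then for some program $f$,
$\CL$ proves $(g\Vdash\Gamma)\to(f\cdot\langle\vec y,g\rangle\Vdash c)$.
\item For each positive $\varphi(\vec y)$ there is a program $f$ such that
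$\CL$ proves $\varphi\to(f\cdot\langle\vec y\rangle\Vdash\Box\varphi)$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:real} gives the proof.

\subsection{The Normal Form}

\begin{lem}
\label{lem:app}
$\Box\psi(e\cdot x)\vdash\exists s\,\Box\psi(s)$, without \ct.
With \ct,
$\forall x\exists s\,\Box\psi(x,s)\eqv\exists e\,\Box\forall x\,\psi(x,e\cdot x)$.
\end{lem}

\begin{proof}
From $\Box\psi(e\cdot x)$, transfer gives $\Box\exists w\,\Comp(e,x,w)$,
and stability gives such a $w$.
Outputs are unique, so transfer gives $\Box\psi(s)$ for $s=Uw$.
This also proves the equivalence from right to left.
From left to right, \ct gives a program $e$.
Transfer gives $\Box\psi(x,e\cdot x)$ for every $x$,
and the second claim of Theorem~\ref{thm:transfer} finishes the proof.
\end{proof}

\begin{thm}[normal form]
\label{thm:nf}
For every formula $a$, $\ a\eqv\exists s\,\Box(s\Vdash a)$.
The direction from right to left does not use \ct.
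\end{thm}

\begin{proof}
By transparency and transfer, it suffices to show $T(n)\eqv\exists s\,\Box R(s,n)$.

From left to right, apply \rec to $T$ with the right side as motive.
If $n$ is verified, transfer gives $\Box R(0,n)$.
If $n$ is disjunctive and $\Box R(s,n[k])$, transfer gives $\Box R(\langle k,s\rangle,n)$.
If $n$ is conjunctive and $\forall k\exists s\,\Box R(s,n[k])$,
Lemma~\ref{lem:app} gives an $e$ with $\Box\forall k\,R(e\cdot k,n[k])$.
Transfer then gives $\Box R(e,n)$.

From $\Box R(s,n)$, transfer and Lemma~\ref{lem:loc}(1) give
$\Box\Loc(s,n)$ and $\Box\Acc_\sqsubset(s,n,0)$.
Stability removes both boxes, and Lemma~\ref{lem:loc}(3) gives $T(n)$.
\end{proof}

\begin{cor}
\label{cor:exact}
\leavevmode
\begin{enumerate}
\item The converse of Theorem~\ref{thm:real}(1) holds.
\item If $\vdash c$, then $\CL$ proves $c$, and $\vdash c$ is derivable without \ct.
\item A $\Pi_2$ sentence is derivable iff $\CL$ proves it.
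\end{enumerate}
\end{cor}

\begin{proof}
For part~1, the normal form gives $\Gamma\vdash\exists g\,\Box(g\Vdash\Gamma)$.
Transfer gives $\Box(f\cdot\langle\vec y,g\rangle\Vdash c)$.
Lemma~\ref{lem:app} and the normal form then give $c$.
Only the first step uses \ct, and for empty $\Gamma$ it is replaced by taking $g=0$.
With Theorem~\ref{thm:real} and Lemma~\ref{lem:loc}(1), this proves part~2.
Part~3 follows from part~2, transfer and stability.
\end{proof}

Thus \ct adds entailments but no theorems.
It is not valid in the standard model, yet every theorem of \mga is true there.

\subsection{Truth and Derivability Coincide}

\begin{thm}[soundness and completeness]
\label{thm:iff}
A sentence $a$ is grounded-true iff $\vdash a$.
Hence grounded truth is r.e.,
every numeral instance of a derivable judgment preserves it,
and no sentence is both grounded-true and grounded-false.
\end{thm}

\begin{proof}
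Each clause in the definition of grounded truth is matched by a rule,
so grounded-true sentences are derivable.

Suppose $\vdash a$. By Theorem~\ref{thm:real}, $\CL$ proves that a certain
computation ends in a realizer of $a$.
Since $\CL$ is true, the computation has an output $r$,
and $\CL$ proves $\bar r\Vdash a$.
We show that whenever $\CL$ proves $\bar r\Vdash a$, the sentence $a$ is grounded-true.
The induction is on the stage at which $(r,a)$ enters $R$ in the standard model.

If $a$ is a literal, it is true.
If $a$ is disjunctive, $\CL$ proves that $r_1$ realizes $a[r_0]$,
and that pair entered earlier.
If $a$ is a conjunction, then $r\cdot0$ and $r\cdot1$ converge.
The theory $\CL$ proves that their values realize the conjuncts,
and those pairs entered earlier.
If $a$ is $\forall x\,b(x)$, transfer and the normal form give $\vdash a$.
So $\vdash b(x)$, which is the certificate required.

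Preservation follows by cut.
Every grounded-true sentence holds in the standard model,
by Corollary~\ref{cor:exact}(2), and this gives the last claim.
\end{proof}

\section{Expressive Power}
\label{sec:power}

\subsection{The Conditional}

\begin{defi}
A \emph{presentation} of $a$ is a formula $\varphi(r)$,
whose free variables other than $r$ are free in $a$,
such that $a\eqv\exists r\,\Box\varphi(r)$.
A formula $\varphi$ is \emph{bivalent} if $\CL$ proves
$\varphi\lor\neg\varphi$ and refutes $\varphi\land\neg\varphi$.
A \emph{proposition} is a formula with a bivalent presentation.
\end{defi}

By the normal form, every formula has a presentation.
Given presentations $\varphi$ of $a$ and $\psi$ of $b$, define
\[
 a\Rightarrow b\ \equiv\ \exists e\,\Box\,\forall r\,\bigl(\neg\varphi(r)\lor\psi(e\cdot r)\bigr).
\]
For a proposition, a bivalent presentation is always the one chosen.

\begin{thm}[deduction theorem]
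\label{thm:cond}
\leavevmode
\begin{enumerate}
\item If $\CL$ refutes $\varphi\land\neg\varphi$, then $a\Rightarrow b,\ a\vdash b$.
\item If $\Gamma\vdash\Box\forall r\,(\varphi\lor\neg\varphi)$ and $\Gamma,a\vdash b$,
then $\Gamma\vdash a\Rightarrow b$.
\end{enumerate}
In particular, for every proposition $a$, every formula $b$ and every context $\Gamma$,
\[
 \Gamma,a\vdash b\quad\text{iff}\quad\Gamma\vdash a\Rightarrow b .
\]
\end{thm}

\begin{proof}
For part~1, the hypotheses give $r$ and $e$ with $\Box\varphi(r)$ and
$\Box\forall r\,(\neg\varphi(r)\lor\psi(e\cdot r))$.
Transfer gives $\Box\psi(e\cdot r)$.
Lemma~\ref{lem:app} gives $\exists s\,\Box\psi(s)$, and hence $b$.

For part~2, we have $\Gamma,\Box\varphi(r)\vdash\exists s\,\Box\psi(s)$ with $r$ fresh.
Let $\vec y$ list the other free variables.
Argue in $\CL$, assuming $g\Vdash\Gamma$ and $\varphi(r)$.
By Theorem~\ref{thm:real}(2) we can compute a realizer of $\Box\varphi(r)$.
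By Theorem~\ref{thm:real}(1) we can then compute a realizer of $\exists s\,\Box\psi(s)$.
Its first component is an $s$ such that $\Box\psi(s)$ is realized.
Lemmas~\ref{lem:loc}(1) and~\ref{lem:search} give $\psi(s)$.
By the $s$-$m$-$n$ theorem there is therefore a term $t(\vec y,g)$ such that $\CL$ proves
\[
 (g\Vdash\Gamma)\ \land\ \forall r\,(\varphi\lor\neg\varphi)\ \land\ e=t(\vec y,g)
 \ \to\ \forall r\,\bigl(\neg\varphi(r)\lor\psi(e\cdot r)\bigr).
\]
Both sides are positive, so transfer applies.
The normal form gives $\Gamma\vdash\exists g\,\Box(g\Vdash\Gamma)$,
and the second conjunct is available under $\Box$ by assumption.
Hence $\Gamma\vdash a\Rightarrow b$.

For bivalent $\varphi$, transfer gives $\vdash\Box\forall r\,(\varphi\lor\neg\varphi)$,
so both parts apply.
\end{proof}

The final equivalence determines $a\Rightarrow b$ up to $\eqv$.
For propositions $a$, the conditional is thus independent of the presentations and the coding.

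\begin{thm}[closure]
\label{thm:closure}
Literals are propositions.
If $a$ and $b$ are propositions, so are
$a\land b$, $a\lor b$, $\exists x\,a$, $\forall x\,a$ and $a\Rightarrow b$.
\end{thm}

\begin{proof}
A literal is stable, so it presents itself.
If $\varphi$ and $\psi$ present $a$ and $b$, the following are presentations,
with $x$ displayed in the quantifier cases:
\[
\begin{array}{ll@{\qquad\quad}ll}
 a\land b: & \varphi(r_0)\land\psi(r_1) &
 \exists x\,a: & \varphi(r_0,r_1)\\
 a\lor b: & (r_0=0\land\varphi(r_1))\lor(r_0\ne0\land\psi(r_1)) &
 \forall x\,a: & \forall x\,\varphi(x,r\cdot x)\\
 a\Rightarrow b: & \forall u\,(\neg\varphi(u)\lor\psi(r\cdot u)). &&
\end{array}
\]
The cases $\land$, $\lor$ and $\exists$ follow by transfer,
after deciding $r_0=0$ in the case of $\lor$.
The case $\forall$ is Lemma~\ref{lem:app},
and the case $\Rightarrow$ holds by definition.
Bivalent formulas include the literals
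and are closed under $\neg,\land,\lor,\forall,\exists$.
\end{proof}

\subsection{Heyting Arithmetic}

Formulate HA with the function symbols of PRA, and with negation defined as $A\to\bot$.
Let $A^\circ$ be the result of replacing each $\to$ in $A$ by $\Rightarrow$.
By Theorem~\ref{thm:closure}, $A^\circ$ is a proposition.
If $A$ has no implication, then $A^\circ$ is $A$.

\begin{thm}
\label{thm:ha}
If $A$ is derivable from $A_1,\dots,A_m$ in HA,
then $A_1^\circ,\dots,A_m^\circ\vdash A^\circ$.
If a sentence $A$ is provable in HA with Markov's principle and
the extended Church's thesis $\mathrm{ECT}_0$, then $\vdash A^\circ$.
\end{thm}

\begin{proof}
The two rules for $\to$ are Theorem~\ref{thm:cond}.
That theorem also shows that $\Rightarrow$ respects equivalence in any context.
By induction on $A$, the formulas $A^\circ(y)$ and $A(t)^\circ$
are therefore equivalent under the hypothesis $y=t$.
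This justifies instantiation by terms.
The other rules, and induction, are rules of \mga.

The table in Theorem~\ref{thm:closure} consists of Kleene's realizability clauses.
So the arithmetical formula ``$r$ realizes $A$'' presents $A^\circ$.
Every sentence provable in HA with Markov's principle and $\mathrm{ECT}_0$
has a numeral that realizes it provably in PA \cite[\S3.2]{troelstra}.
Transfer gives $\vdash A^\circ$.
\end{proof}

For example, HA proves G\"odel's second theorem for \rga in the form
of an implication between $\Pi_1$ sentences whenever PA does.
Any such implication is then a single grounded-true sentence of \mga,
whether or not \mga decides its antecedent.

\subsection{Reflective Grounded Arithmetic}

\mga has recursive predicates where \rga has $\lambda$-terms.
Nothing is lost by this.
The clauses of \rga's $\omega$-semantics \cite[\S6.3]{ford}
form a definition of a predicate $E(t,v)$,
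read ``the closed term $t$ evaluates to $v$''.
Here $v$ is a number or a head shape, tagged to distinguish the two.
For a well-formed \rga term $c$, let $\hat c$ be the code of the result of
substituting for its free variables the closed well-formed terms
enumerated by variables $\vec z$.

\begin{thm}
\label{thm:rga}
If \rga derives $h_1,\dots,h_m\vdash c$, with all terms well-formed,
then \mga derives
$E(\hat h_1,1),\dots,E(\hat h_m,1)\vdash E(\hat c,1)$.
\end{thm}

Appendix~\ref{app:rga} gives the proof.

\section{Limits: Boundedness of Dischargeable Hypotheses}
\label{sec:limit}

Curry's paradox excludes a single term former that discharges every hypothesis
\cite[\S7.3]{ford}.
It does not say which hypotheses fail,
and it does not cover conditionals chosen separately for each pair of formulas.
This section addresses both points.

Call $a$ \emph{dischargeable} if for every $b$ there is a formula $d$,
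with no free variables beyond those of $a$ and $b$, such that
for all $\Gamma$ we have $\Gamma,a\vdash b$ iff $\Gamma\vdash d$.
Propositions are dischargeable.

The argument compares heights in the search tree $\prec$,
as in the stage comparison and boundedness theorems~\cite{moschovakis}. Define
\[
 \Le(p,q)\equiv\forall p'\,\bigl(p'\prec p\supset\exists q'\,(q'\prec q\land\Le(p',q'))\bigr).
\]

\begin{lem}
\label{lem:le}
$\CL$ proves $\Le(p,q)\to\Acc(p)$ and $\neg\Le(p,q)\to\Acc(q)$.
It also proves $\Acc(p)\lor\Acc(q)\to\Le(p,q)\lor\neg\Le(p,q)$.
\end{lem}

\begin{proof}
The body of $\neg\Le(p,q)$ says that some child $p'$ of $p$
has $\neg\Le(p',q')$ for all children $q'$ of $q$.
The first two claims are therefore \rec on $\Le$ and on $\neg\Le$,
with the conclusions as motives.
If $\Le\lor\neg\Le$ holds for all pairs of children,
then by classical logic one of the two bodies holds at $(p,q)$.
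The last claim follows by \rec on $\Acc(p)$ with $q$ universally quantified in the motive,
and symmetrically on $\Acc(q)$.
\end{proof}

\begin{thm}[the limit of conditional proof]
\label{thm:limit}
\leavevmode
\begin{enumerate}
\item If $a(\vec y)$ is dischargeable, there is a formula $\theta(\vec y)$ such that
$\CL$ proves $\theta\lor\neg\theta$ and $\theta\leftrightarrow\exists r\,(r\Vdash a)$.
Hence the computably true instances of $a$ form a hyperarithmetical set.
\item Some sentence is not dischargeable.
\item Suppose $X$ contains the consistency scheme and $a$ is stable.
Then the following are equivalent:
$a$ is dischargeable;
$a$ is a proposition;
$a\eqv\Box\theta$ for some $\theta$ with $\vdash\Box(\theta\lor\neg\theta)$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part 1.}
Let $\alpha$ be $\exists r\,(r\Vdash a)$, and let $p$ be the node $(\{\cd\alpha\},0,0)$.
By Lemma~\ref{lem:search}, $\CL$ proves $\alpha\leftrightarrow\Acc(p)$.
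When $x$ codes a formula $F(x,\vec y)$, let $m(x,\vec y)$ be the code of its
numeral instance at $x,\vec y$.
The same lemma gives a term $q(x,\vec y)$ such that $\CL$ proves
$\Acc(q(x,\vec y))\leftrightarrow\exists s\,R(s,m(x,\vec y))$.

Let $b$ be $\Box\neg\Le(q(x,\vec y),p)$, and let $d(x,\vec y)$ discharge $a$ for this $b$.
Let $x_0$ be the code of $d$. Put
\[
 d_0=d(\bar x_0,\vec y),\qquad q_0=q(\bar x_0,\vec y),\qquad\theta=\neg\Le(q_0,p).
\]
Informally, $d_0$ says ``if $a$, then the search for a realizer of $a$
is shorter than the search for mine''.
The theory $\CL$ proves that $\Acc(q_0)$ holds iff $d_0$ has a realizer.
Since $d_0,a\vdash\Box\theta$, Theorem~\ref{thm:real} shows that $\CL$ proves
\begin{equation}
 \Acc(q_0)\land\alpha\to\theta. \tag{$*$}
\end{equation}

Argue in $\CL$ and assume $\alpha$.
Then $\Acc(p)$, so by Lemma~\ref{lem:le} either $\theta$ or $\Le(q_0,p)$ holds.
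The latter gives $\Acc(q_0)$, and then $(*)$ gives $\theta$ anyway.
Conversely $\theta$ implies $\Acc(p)$.
So $\CL$ proves $\alpha\leftrightarrow\theta$.

The normal form and transfer now give $a\vdash\Box\alpha\vdash\Box\theta$.
Thus $x=\bar x_0,a\vdash b$.
Discharging $a$ gives $x=\bar x_0\vdash d$, and so $\vdash d_0$.
By Theorem~\ref{thm:real}, $\CL$ proves $\Acc(q_0)$.
By Lemma~\ref{lem:le}, it proves $\theta\lor\neg\theta$.
In the standard model $\theta$ and $\neg\theta$ therefore define
complementary $\Pi^1_1$ sets.

\emph{Part 2.}
By Theorem~\ref{thm:real}(2) and Lemmas~\ref{lem:loc}(1) and~\ref{lem:search},
$\CL$ proves that $\Box\varphi$ has a realizer iff $\varphi$ holds.
Suppose every sentence $\Box\varphi$ were dischargeable.
By part~1, $\varphi$ would fail in the standard model iff
there is a sentence $\theta$ such that $\CL$ proves $\varphi\to\theta$
and $\neg\theta$ holds in that model.
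This is a $\Pi^1_1$ condition on $\varphi$,
but the set of true sentences is $\Pi^1_1$-complete.

\emph{Part 3.}
Since $a\eqv\Box a$, the theory $\CL$ proves that $a$ has a realizer iff $\Box a$ does,
that is, iff $a$ holds.
If $a$ is dischargeable, part~1 and transfer thus give
$a\eqv\Box\theta$ and $\vdash\Box(\theta\lor\neg\theta)$.
Given such a $\theta$, substitute $0$ for any variables not free in $a$.
Then $\CL$ proves $\theta\lor\neg\theta$, by Corollary~\ref{cor:exact}(2).
It refutes $\theta\land\neg\theta$, by the consistency scheme and induction on $\theta$.
So $a$ is a proposition, and propositions are dischargeable.
\end{proof}

Part~3 has the same shape as Ford's criterion $\vdash a\lor\neg a$.
The difference is that excluded middle is now needed only under $\Box$,
where every arithmetical formula satisfies it.

\section{Related Work}
\label{sec:related}

\subsection{Conditionals in Type-Free Systems}

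Partial Kripke--Feferman keeps the material conditional
over a classical arithmetic~\cite{hh}.
Field~\cite{field} and Fischer, Nicolai and Dopico~\cite{fnd}
add a primitive conditional.
Aczel's Frege structures~\cite{aczel} and illative combinatory logic~\cite{czajka}
also have a primitive conditional,
whose introduction rule requires the antecedent to be a proposition.
With the consistency scheme, Theorem~\ref{thm:cond} yields rules of that form:
modus ponens is unrestricted, and conditional proof has a side premise.
Here both the conditional and the side premise are defined.
The ordinary logical rules of \mga are essentially the implication-free part of
Nelson's logic of constructible falsity~\cite{nelson}.

\subsection{Constructive Explanations of Implication}

The closest antecedents are in the Russian constructive school.
Shanin~\cite{shanin} reduces a statement to the existence of an object
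satisfying a condition without constructive content,
and Kleene's realizability does the same~\cite{kleene,troelstra}.
In both cases the condition may itself contain implications.
Markov's stepwise semantics~\cite{markov} explains such implications
by derivability in a hierarchy of infinitary systems.
Theorem~\ref{thm:nf} is a normal form of this kind.
It is derived inside one r.e.\ calculus with no implication,
and it covers arbitrary recursive predicates.

The predicate $W$ is Novikov's notion of regularity~\cite{novikov},
which Coquand reads as a game with backtracking~\cite{coquand}.
The stability of $\Sigma_1$ formulas is Novikov's observation,
and Theorem~\ref{thm:real}(2) is a form of Shoenfield's completeness theorem
for the recursive $\omega$-rule~\cite{shoenfield}.
Transfer and the stability of accessibility are related to known reductions of
classical theories to intuitionistic ones~\cite{bfps,ch,avigad}.
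The target theories of those reductions have implication.

\subsection{Positive Induction}

Without recursion, restricting implication costs strength.
Wehmeier~\cite{wehmeier}, sharpening a theorem of Visser,
shows that intuitionistic induction for all prenex formulas
is $\Pi_2$-conservative over $\Pi_2$ induction.
Strictly positive fixed points without recursion induction
are conservative over HA~\cite{buchholz,arai11,gol}.
For $X=\emptyset$, the theory $\CL$ is a variant of the classical theory of positive
induction, whose ordinal is $\varphi\omega0$ by results of Probst
and of Afshari and Rathjen~\cite{probst,ar,arai18}.
None of the proofs above uses that analysis.

\section{Conclusion}
\label{sec:concl}

A grounded arithmetic can have unrestricted recursion,
an r.e.\ notion of truth for which it is complete,
and all the conditional reasoning of Heyting arithmetic.
It needs no new connective for this.
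It is enough for the system to assume that its recursions are well-founded
and its witnesses computable.

Two questions remain.
Church's thesis adds no theorems, but the proof of the deduction theorem uses it.
Does a definable conditional exist without it?
And the exact criterion covers stable hypotheses under the consistency scheme.
Is every dischargeable hypothesis a proposition?

\appendix

\section{Transfer in Detail}
\label{app:transfer}

One lemma supplies all the inductions on $W$ that are needed.
Its motive has only a literal as antecedent.

\begin{lem}[replacement]
\label{lem:repl}
Let $\Sigma$ be a context, $\Theta_0$ a term,
and $\rhd$ a primitive recursive relation between codes and finite sets,
possibly with parameters.
Say that $\Theta$ \emph{covers} $\Lambda$ if $\Theta_0\subseteq\Theta$
and each $n\in\Lambda$ either lies in $\Theta$ or has $n\rhd Z$ for some $Z\subseteq\Theta$.
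Put
\[
 V_\Theta(m)\equiv W(\Theta,m)\land\forall Z\,(m\rhd Z\supset W(\Theta\cup Z)).
\]
Suppose that, for fresh $n,Z,\Theta$,
\[
 \Sigma,\quad n\rhd Z,\quad\Theta_0\cup Z\subseteq\Theta,\quad\Step(n;V_\Theta)
 \ \vdash\ W(\Theta).
\]
Then $\Sigma,\ \Theta\text{ covers }\Lambda,\ W(\Lambda)\vdash W(\Theta)$.
\end{lem}

\begin{proof}
Covering is primitive recursive.
Apply \rec to $W$ with the motive
$M(\Lambda)=\forall\Theta\,(\Theta\text{ covers }\Lambda\supset W(\Theta))$.
Assume $n\in\Lambda$ and $\Step(n;M(\Lambda\cup\{\cdot\}))$,
and let $\Theta$ cover $\Lambda$.
For any $m$, the set $\Lambda\cup\{m\}$ is covered by $\Theta\cup\{m\}$,
and by $\Theta\cup Z$ whenever $m\rhd Z$.
Hence $\Step(n;V_\Theta)$.
If $n\in\Theta$, use the first conjunct of $V_\Theta$ and fold $W$.
Otherwise the supposition applies.
\end{proof}

\begin{lem}
\label{lem:rules}
\leavevmode
\begin{enumerate}
\item $\Lambda\subseteq\Theta,\ W(\Lambda)\vdash W(\Theta)$.
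\item $\Step(n;W(\Theta,\cdot))\vdash W(\Theta,n)$.
\item $\Cnj(n),\ W(\Theta,n)\vdash W(\Theta,n[k])$.
\item If $\Sigma,\ \Theta\subseteq\Theta',\ W(\Theta',n[k])\vdash W(\Theta')$
for fresh $\Theta',k$, then $\Sigma,\ \Dsj(n),\ W(\Theta,n)\vdash W(\Theta)$.
\item For a literal $D$: $\ D\vdash W(\Theta,D)$ and $\neg D,\ W(\Theta,D)\vdash W(\Theta)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part~1 is replacement with $\rhd$ empty.
Part~2 is part~1 followed by folding.
For part~3, let $\rhd$ consist of the single pair $n\rhd\{n[k]\}$.
For part~4, use the single pair $n\rhd\emptyset$, with $\Theta_0=\Theta$.
The first half of part~5 follows from part~2.
For the second half use $\cd D\rhd\emptyset$;
the supposition holds because a false literal has no verification.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The second claim is Lemma~\ref{lem:rules}(2) with $\Theta=\emptyset$.

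For the first, present $\CL$ as a classical calculus of sequents
$\Gamma\longrightarrow\Delta$, with quantifiers instantiated by variables or numerals.
The nonlogical initial sequents are the sequents of literals that hold in PRA,
the axioms $\exists y\,(y=t)$, equality for positive formulas,
folding, unfolding, and the instances of $X$.
The induction axioms are equivalent to the following rules,
with positive motives and arbitrary side formulas:
\[
 \frac{\Gamma,\chi(x),y=Sx\longrightarrow\chi(y),\Delta}
      {\Gamma,\chi(0)\longrightarrow\chi(v),\Delta}
 \qquad\qquad
 \frac{\Gamma,\delta_P[\psi](\vec x)\longrightarrow\psi_P(\vec x),\Delta\quad(P\in\cP)}
      {\Gamma,Q(\vec v)\longrightarrow\psi_Q(\vec v),\Delta}.
\]
Free-cut elimination~\cite{buss} leaves only cuts on principal formulas of
nonlogical axioms and rules, and these are all positive.
So a provable sequent of positive formulas has a proof containing only positive formulas.
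By induction on such a proof of $\Gamma\longrightarrow\Delta$ we derive
\[
 \{\,W(\Theta,\gamma):\gamma\in\Gamma\,\}\ \vdash\ W(\Theta,\Delta),
\]
where $\Theta$ is a fresh variable. The theorem is the case $\Theta=\emptyset$.
By substitution and Lemma~\ref{lem:rules}(1),
an induction hypothesis may be used at any superset of $\Theta$.
Numbered parts below refer to that lemma.

\emph{Structural rules.}
Identity is trivial, and weakening is part~1.
For a cut on $\chi$, the left premise gives $W(\Theta,\Delta,\chi)$.
Then use the right premise at $\Theta\cup\Delta$.

\emph{Logical rules, folding and unfolding.}
All right rules and folding are part~2.
The left rules for $\land$ and $\forall$ are part~3.
The left rules for $\lor$ and $\exists$ are part~4, applied at $\Theta\cup\Delta$.
Its supposition is the induction hypothesis at $\Theta'$,
with a case split on $k=0$ for $\lor$, and with $k$ as eigenvariable for $\exists$.
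Unfolding is part~4 as well, since then $n[k]\in\Theta'$.

\emph{Other initial sequents.}
For a sequent of literals, decide each literal.
Either one on the left is false or one on the right is true, and part~5 applies.
For $x=y,\chi(x)\longrightarrow\chi(y)$, either $x\ne y$ and part~5 applies,
or the two codes are equal.
The axiom $\exists y\,(y=t)$ follows from parts~5 and~2.
The instances of $X$ are the $X$-axioms.

\emph{Number induction.}
Use number induction in \mga with the motive $W(\Theta,\Delta,\chi(x))$.
The step is the premise at $\Theta\cup\Delta$, with part~5 for $y=Sx$.

\emph{Recursion induction.}
For a sentence $n$, let $n^\psi$ be the result of replacing its $\cP$-atoms
by the motives, with numerals for their parameters.
Apply Lemma~\ref{lem:repl} with $\Theta_0=\Theta\cup\Delta$
and with $n\rhd\{n^\psi\}$ for every sentence $n$.
To check its supposition, assume $\Theta_0\cup\{n^\psi\}\subseteq\Theta'$
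and $\Step(n;V_{\Theta'})$.
\begin{itemize}
\item If $n$ is a literal or an atom outside $\cP$, then $n=n^\psi\in\Theta'$.
Use the first conjunct of $V_{\Theta'}$ and fold $W$.
\item If $n$ is formed by a connective or quantifier, then $n^\psi$ has the same form,
and $n^\psi[k]=(n[k])^\psi$.
Use the second conjunct and fold $W$ at $n^\psi$.
\item If $n$ is $P(\vec m)$ with $P\in\cP$,
the second conjunct gives $W(\Theta',\delta_P[\psi](\vec m))$.
The premise for $P$, used at $\Theta'$, gives $W(\Theta',\Delta,\psi_P(\vec m))$.
This is $W(\Theta')$.
\end{itemize}
The set $\Theta\cup\Delta\cup\{\psi_Q(\vec v)\}$ covers $\Theta\cup\{Q(\vec v)\}$,
so the conclusion follows.
\end{proof}

\section{Realizability in Detail}
\label{app:real}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
We first prove part~1 for derivations without $X$-axioms, by rule induction.
All verifications take place in $\CL$.

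\emph{Logic and arithmetic.}
Unfolding $R$ gives Kleene's clauses,
except that a conjunction is realized by a program queried at $0$ and at positive arguments.
The logical rules are realized as usual, by pairing, projection, cases,
abstraction and application.
Folding is realized by $s\mapsto\langle0,s\rangle$, unfolding by $s\mapsto s_1$,
and equality by the identity.
A realized formula is true, and a realizer of a true quantifier-free arithmetical formula
can be computed. This handles $\bot$ and the arithmetical axioms.
For number induction, iterate the program for the step.
The verification is a number induction on ``the $z$th iterate realizes $a(z)$'',
which is positive.

\emph{Church's thesis.}
Given $s\Vdash\forall x\exists y\,a$, let $e$ be a program for $x\mapsto(s\cdot x)_0$.
On input $x$, search for $w$ with $\Comp(e,x,w)$.
Then $w$, $Uw$ and $(s\cdot x)_1$ assemble into a realizer of $a(x,e\cdot x)$.

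\emph{Explosion.}
Let $n=\cd{P(\vec v)}$.
Realizers of the two hypotheses give $T(n)$ and $T^\infty(\neg n)$,
by Lemma~\ref{lem:loc}(1).
This contradicts Lemma~\ref{lem:loc}(2).

\emph{Recursion induction.}
Fix the parameters and a realizer of $\Gamma$.
The premises give programs $f_P(\vec m,\cdot)$ that take realizers of
$\delta_P[\psi](\vec m)$ to realizers of $\psi_P(\vec m)$.
By the recursion theorem define, uniformly in the fixed data,
\[
 h(s,n)\simeq\begin{cases}
 s&\text{if $n$ is a literal or an atom outside $\cP$,}\\
 \langle s_0,h(s_1,n[s_0])\rangle&\text{if $n$ is formed by $\lor$ or $\exists$,}\\
 \text{a program for }k\mapsto h(s\cdot k,n[k])&\text{if $n$ is conjunctive,}\\
 f_P(\vec m,h(s_1,n[s_0]))&\text{if $n$ is $P(\vec m)$ with $P\in\cP$.}
 \end{cases}
\]
Let $n^\psi$ be as in Appendix~\ref{app:transfer}.
Apply \rec to $R$ with the positive motive $R(s,n)\land R(h(s,n),n^\psi)$.
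The first conjunct follows by folding, and it settles the first case.
The next two cases use $n^\psi[k]=(n[k])^\psi$.
The last uses the property of $f_P$.
Taking $n=\cd{Q(\vec v)}$ realizes the conclusion.

\emph{Part 2.}
By the recursion theorem choose $\kappa$ with $\kappa\cdot p=\langle0,e\rangle$,
where $e\cdot q$ is $\langle0,0\rangle$ if $q\not\prec p$
and $\langle1,\kappa\cdot q\rangle$ otherwise.
Then \rec on $\Acc$ proves $\Acc(p)\to(\kappa\cdot p\Vdash\Acc(p))$.
By Lemma~\ref{lem:search}, $W(\Theta)$ implies $\Acc(\Theta,0,0)$ in $\CL$.
The entailment $\Acc(\Theta,0,0)\vdash W(\Theta)$ is basic, so it is already realized.
Composing these gives a program $\mu$ such that $\CL$ proves
\[
 W(\Theta)\to(\mu\cdot\Theta\Vdash W(\Theta)).
\]
Part~2 follows by taking $\Theta=\{\cd\varphi\}$.

\emph{The $X$-axioms.}
If $W(\Theta,\varphi)$ is realized, it holds.
By Lemmas~\ref{lem:transp} and~\ref{lem:search},
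either $\varphi$ holds or some member of $\Theta$ satisfies $T$.
Since $\varphi\to\psi$ is an axiom of $\CL$, the same lemmas give $W(\Theta,\psi)$,
and $\mu$ supplies a realizer.
With this case added, the rule induction covers all derivations.
\end{proof}

\section{The Interpretation of \rga in Detail}
\label{app:rga}

The proof of Theorem~\ref{thm:rga} follows Ford's proof of $\omega$-soundness
\cite[Appendix~B]{ford}.
The point to check is that its three supporting facts are derivable in \mga.
Number induction gives $\vdash E(\bar n,n)$, where $\bar n$ codes the \rga numeral.

\paragraph{Determinism: $E(t,v),E(t,v')\vdash v=v'$.}
By Corollary~\ref{cor:exact}(1), it suffices to prove $v=v'$ in $\CL$
from realizers of the hypotheses.
Let $E^\infty(t,v)$ be the arithmetical formula $T^\infty(\cd{E(t,v)})$.
By Lemma~\ref{lem:loc}, the realizers give $E(t,v)$ and $E^\infty(t,v')$,
and $E^\infty$ implies $\delta_E[E^\infty]$.
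Apply \rec to $E$ with the arithmetical motive $\forall v'\,(E^\infty(t,v')\to v=v')$.
In the step, compare the clause giving $v$ with the clause giving $v'$.
For a disjunction or a quantifier, different results would give one disjunct
or one instance both values $0$ and $1$, against the induction hypothesis.
Otherwise the form of $t$ and the results of earlier premises determine
the next premise and finally the result.
The induction hypothesis makes these agree.

\paragraph{Congruence: $E(a,n),E(b,n),E(p[a],m)\vdash E(p[b],m)$.}
Here $a,b$ are closed, $n,m$ are numbers, and $p$ is a term that is closed apart from holes.
Apply \rec to $E$ with the motive
\[
 E(t,v)\ \land\ \forall p\,\bigl(t=p[a]\supset\exists u\,(v=u[a]\land E(p[b],u[b]))\bigr),
\]
where $u$ is a number or a head shape with holes.
The first conjunct follows by folding.
If $p$ is a hole, determinism gives $v=n$, and we take $u=n$.
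Otherwise $p[b]$ has the same outer constructor as $t$.
Apply the induction hypothesis to the premises in order, and fold the same clause.
This is possible because filling holes with closed terms commutes with
$\beta$-instantiation, recursor unfolding, and application to a numeral.

\paragraph{Conversion: $E(\hat c,v)\eqv E(\hat c',v)$ for each head step $c\leadsto c'$.}
Use induction on the derivation of the head step.
At a redex, unfolding determines the head shape and, for a recursor,
the value of the numeral argument.
Only the clause whose last premise evaluates the reduct can then apply.
At a step in function position, every application clause uses the function
only through its head shape, which is unchanged by the induction hypothesis.

\paragraph{The rules.}
Use induction on the \rga derivation, ignoring ill-formed hypotheses.
The structural rules are immediate, and substitution instantiates the variables $\vec z$.
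The rules for truth values, connectives, successor, $\bot$,
and the symmetry and typing of equations
follow by unfolding and folding $E$ and deciding equations between numbers.
Explosion is determinism.
Substitution of equals is congruence.
The four conversion rules follow from the conversion fact.
Schematic recursor unfolding follows from the recursor clause,
after congruence replaces the argument by its numeral.

For induction, use number induction on the statement that the motive
evaluates to $1$ at $\bar k$, and then apply congruence.
For universal introduction, instantiate the premise at $\bar k$ with $k$ fresh, and fold.
For universal elimination, unfold, take the instance at the value of the argument,
and apply congruence.
For introduction of a negated universal, apply congruence and fold.
For its elimination, unfold to obtain a false instance $\bar k$,
and instantiate the minor premise there.
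These are all the rules of \rga.\qed

\end{document}
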